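# The optimal efficiency index of methods using $F$, $F'$ and $F''$ in Banach spaces under a Lipschitz condition on the third derivative

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the highest order per evaluation with which an equation $F(x)=0$ in Banach spaces can be solved from values of $F$, $F'$ and $F''$, each value counting as one evaluation. Under Kantorovich-type conditions with a Lipschitz third derivative, the optimal worst-case efficiency index of deterministic methods is
$$(6+\sqrt{29})^{1/5}=1.62655\ldots$$
We construct a method of super-Halley type, with memory, that has $R$-order at least $6+\sqrt{29}$ with five evaluations per step, and we prove its semilocal convergence. We then prove that no deterministic method using these evaluations does better on $\ell^2$, whatever its nodes, rules or memory. The same index is optimal when the third derivative is Hölder continuous with exponent at least $0.955$.

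**Keywords** Recurrence relations · Semilocal convergence · Nonlinear equations in Banach spaces · Super-Halley method · Optimal efficiency index

**Mathematics Subject Classifications (2020)** 65J15 · 65Y20

## 1 Introduction

Many problems of scientific computing lead to an equation
$$F(x)=0, \tag{1.1}$$
where $F:\Omega\subset X\to Y$ is a nonlinear operator between real Banach spaces. We take $\Omega=B(x_0,1)$ and assume:

- (C1) $\Gamma_0=F'(x_0)^{-1}$ exists and $\|\Gamma_0\|\le\beta$;
- (C2) $\|\Gamma_0F(x_0)\|\le\eta$;
- (C3) $\|F''(x)\|\le M$ on $\Omega$;
- (C4) $\|F'''(x)\|\le N$ on $\Omega$;
- (C5) $\|F'''(x)-F'''(y)\|\le L\|x-y\|^q$ on $\Omega$, where $0\le q\le1$.

The modified super-Halley methods of Wang, Kou and Gu [12] use $F(x_n)$, $\Gamma_n=F'(x_n)^{-1}$ and one second derivative at the shifted point $v_n=x_n-\frac13\Gamma_nF(x_n)$. They produce a point $z_n$ of order $3+q$. Wang, Shi and Kou [13] add the step
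$$x_{n+1}=z_n-\Big[I-\Gamma_nF''(v_n)(z_n-x_n)+\delta\big[\Gamma_nF''(v_n)(z_n-x_n)\big]^2\Big]\Gamma_nF(z_n) \tag{1.2}$$
and obtain $R$-order $5+q$ with four evaluations. This raises the question of how much order can be gained by shifting derivative nodes and reusing the second derivative.

A method of order $\tau$ with $k$ evaluations per step has efficiency index $\tau^{1/k}$. For $q=1$ the index of (1.2) is $6^{1/4}\approx1.565$. The midpoint method of King [8] and Werner [14] has index $(1+\sqrt2)^{1/2}\approx1.554$. The best published index known to us for operator equations, from values of $F$ and its derivatives, is $4^{1/3}\approx1.587$. It is attained by Jarratt's method [6] and by [12].

For scalar equations, Kung and Traub [9] conjectured that $k$ evaluations without memory give order at most $2^{k-1}$, and Colbrook [4] has proved this. Castro Marín [3] proved the same bound for systems with values of $F$ and $F'$, and a smaller bound when the nodes are paired. These are upper bounds, and they leave the optimum for operator equations open.

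In this paper we find the optimum under (C1)–(C5) for $q=1$ and for $q$ close to $1$. Put
$$\kappa=\frac{\sqrt{29}-3}{5},\qquad \Lambda=6+\sqrt{29},\qquad \mu=\Lambda^{1/5},\qquad \theta=1-\frac1{\sqrt3},$$
so that
$$9+5\kappa=\Lambda,\qquad 4+3\kappa=\kappa\Lambda,\qquad 2\kappa=0.95406\ldots \tag{1.3}$$
Define the quadratic model
$$Q_{x,a,b}(v)=F(x)+F'(a)(v-x)+\tfrac12F''(b)\big[(v-a)^2-(x-a)^2\big].$$
Starting from $x_0$ and $A_0=\Gamma_0$, we consider the method
$$\begin{cases}
y_n=x_n-A_nF(x_n),\quad a_n=x_n+\theta(y_n-x_n),\quad U_n=F'(a_n)^{-1},\\
\hat y_n=x_n-U_nF(x_n),\quad b_n=\hat y_n+(2\theta-4)(\hat y_n-y_n),\quad B_n=F''(b_n),\\
z_n=(I-U_nQ_{x_n,a_n,b_n})^{3}(x_n),\\
m_n=z_n-\frac12\big[I-U_nB_n(z_n-a_n)\big]U_nF(z_n),\quad V_n=F'(m_n)^{-1},\\
x_{n+1}=(I-V_nQ_{z_n,m_n,b_n})^{2}(z_n),\quad A_{n+1}=\big[I-V_nB_n(x_{n+1}-m_n)\big]V_n,
\end{cases} \tag{1.4}$$
where the powers denote composition. A step uses the five values $F(x_n)$, $F'(a_n)$, $F''(b_n)$, $F(z_n)$ and $F'(m_n)$.

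For $2\kappa\le q\le1$ and small $\eta$, we prove that (1.4) has $R$-order at least $\Lambda$ (Theorem 1). Its index $\mu$ is slightly larger than the golden ratio. We then prove that no deterministic method using values of $F$, $F'$ and $F''$ has a larger worst-case index on $\ell^2$ (Theorem 2).

The construction builds on shifted derivative nodes, as in [1, 6, 12], and on the reuse of a midpoint derivative, as in [8, 14]. The lower bound uses two known devices: perturbations invisible to the evaluations [15], and successive orthogonal directions [2, 5, 10]. The new part is a system of recurrence relations that holds for every method at once.

## 2 Some preliminary results

### 2.1 The quadratic model

Products of vectors below are symmetric products.

**Lemma 1** *Assume* (C4) *and* (C5). *Let $x,a,b,v\in\Omega$, $Q=Q_{x,a,b}$, $d=v-x$, $\bar a=a-x$, $\bar b=b-x$ and $c=(x+v)/2$. If $d,\bar a,\bar b=O(E)$, then*
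$$F(v)-Q(v)=\tfrac16F'''(b)\,d\,\big[d^2-3\bar a^2-3\bar b(d-2\bar a)\big]+O(E^{3+q}). \tag{2.1}$$
*In all cases,*
$$\|F(v)-Q(v)\|\le \tfrac N{24}\|d\|^3+N\|d\|\,\|c-a\|\max(\|a-b\|,\|c-b\|). \tag{2.2}$$

*Proof* The operator $R=F-Q$ satisfies $R(x)=0$, $R'(a)=0$, $R''(b)=0$ and $R'''=F'''$. Expand $R$ about $b$ in the identity $R(v)=R(v)-R(x)-R'(a)d$. The affine part cancels and the remainder is $O(E^{3+q})$. The cubic part is $\frac16F'''(b)[(d-\bar b)^3+\bar b^3-3(\bar a-\bar b)^2d]$, which gives (2.1).

The midpoint rule gives $\|R(v)-R'(c)d\|\le N\|d\|^3/24$. Integrating $R''=F''-F''(b)$ from $a$ to $c$ bounds $R'(c)$ and gives (2.2). □

### 2.2 Operators adapted to a given method

A *deterministic method with $n$ evaluations* chooses, $n$ times, a point $\xi\in\Omega$ and an order $j\in\{0,1,2\}$, and receives $F^{(j)}(\xi)$. It then returns a point. Its choices are arbitrary functions of the earlier answers and of the constants in (C1)–(C5). We speak of $F$-points, $F'$-points and $F''$-points according to the order.

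Let $X=Y=\ell^2$ and $x_0=0$. Fix a method whose first evaluation is a value of $F$, and regard its output as a last $F$-point $\xi_{n+1}$.

Let $\eta$ run through a sequence tending to $0$. All objects depend on $\eta$, and $O$, $o$ and limits refer to this sequence. We pass to subsequences finitely often, so that the orders of the evaluations are fixed and every real quantity considered has a limit in $[-\infty,\infty]$. Thus $a\not\to1$ means that the limit of $a$ is not $1$.

Put $F_0(v)=v$ and $\alpha_0=0$. Given $F_{i-1}$ with zero $\alpha_{i-1}$, let $\xi_i$ be the $i$-th point that the method chooses for $F_{i-1}$. Suppose that $\varphi_i$ is a smooth real function such that

- $\varphi_i(\alpha_{i-1})=1$;
- each of the first $i-1$ evaluations, applied to $\varphi_i$, gives zero;
- $D^j\varphi_i=O(\eta^{-s_i})$ on $\Omega$ for $0\le j\le4$.

Choose a unit vector $f_i$ orthogonal to all vectors used so far, including $\xi_1,\dots,\xi_i$. Choose a small constant $c_i>0$, independent of $\eta$, and set
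$$F_i=F_{i-1}-c_i\eta^{s_i}\varphi_if_i,\qquad \alpha_i=\alpha_{i-1}+c_i\eta^{s_i}f_i,\qquad t_i(v)=\frac{\langle v,f_i\rangle}{c_i\eta^{s_i}}. \tag{2.3}$$
We call $t_i$ the *variable* and $s_i$ the *scale* of the $i$-th evaluation. Then
$$t_i(\xi_k)=0\quad(k\le i),\qquad t_i(\alpha_k)=1\quad(k\ge i). \tag{2.4}$$
We start with $\varphi_1=1$ and $s_1=1$, and the scales will be nondecreasing.

Let $\alpha$ be the current zero, and let $\rho$ be at most the current scale. A point $\xi$ is *$\rho$-near* if $\|\xi-\alpha\|=o(\eta^\rho)$, and *$\rho$-far* otherwise. Far points remain far later.

Let $\chi_\rho$ be a smooth radial cutoff about $\alpha$ with radius comparable to $\eta^\rho$. We take it equal to $1$ on a concentric ball of comparable radius, and equal to $0$ near all $\rho$-far evaluation points. It is then locally constant at every evaluation point chosen so far.

All our functions will be polynomials in cutoffs and affine forms. The affine forms do not vary along later directions $f_i$. If the later $c_i$ are small enough, the later zeros stay in the balls where the cutoffs equal $1$. Each function therefore keeps its value at all later zeros. In particular, $F_i(\alpha_i)=0$.

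We say that $g$ has *$m$-cost $c$* at time $i$ if
$$\|D^jg(v)\|=O\Big(\eta^{-c}\big(\|v-\alpha_i\|+\eta^{s_i}\big)^{-\max(j-m,0)}\Big),\qquad v\in\Omega,\quad 0\le j\le4 .$$
This property persists at later times. Leibniz's rule gives the following facts.

- If $g$ has $m$-cost $c$ at time $i$, then $t_ig$ has $(m+1)$-cost $c+s_i$.
- A monomial in the variables has $m$-cost equal to the sum of the scales of its factors.
- A monomial of degree $k\le m$ times $\chi_\rho$ has $m$-cost equal to that sum plus $(m-k)\rho$. Here each scale is replaced by an upper bound for it that is at least $\rho$.

A linear combination of such terms *works* if its value at $\alpha$, divided by the largest modulus of its coefficients, does not tend to $0$. After division by this value, it equals $1$ at $\alpha$ and its cost is the largest cost of its terms.

### 2.3 States

We say that the construction is in the *state* $(p,u,w,r)$ if every $F'$-point is $r$-far and there are functions $\varphi,G,H$, equal to $1$ at $\alpha$, with these properties:

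- $\varphi$ has $4$-cost $p$ and gives zero in all evaluations made so far;
- $G$ has $3$-cost $u$, vanishes at the $F'$-points, and has zero derivative at the $F''$-points;
- $H$ has $2$-cost $w$ and vanishes at the $F''$-points.

The function $\varphi$ can serve as the next $\varphi_i$, with scale $p$. Since $DH=O(\eta^{-w})$, all $F''$-points are $w$-far, and $H(\xi)\to1$ at any $w$-near point $\xi$.

A state has *mark 1* if the last evaluation was of $F'$ and had scale at most $r$. It has *mark 2* if the last evaluation was of $F''$ and had scale at most $w$. We write marks as subscripts. Entries may be increased and marks dropped; we then say that the new state *dominates* the old one.

The following rules are immediate from (2.4).

- **(R1)** Let the last evaluation have variable $t$ and scale $s$. We may take $H=t$, $G=tH$ or $\varphi=tG$. Thus we can arrange $w\le s$, $u\le s+w$, $p\le s+u$ and $r\le s$.
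- **(R2)** We may take $G=\chi_r$, with cost $3r$. If the last $F$-evaluation has variable $t$ and scale $s$, we may take $\varphi=\chi_s$, with cost $4s$. If $r\le s$, we may also take $\varphi=t\chi_r$, with cost $s+3r$.
- **(R3)** An $F$-evaluation leaves $G$, $H$ and $r$ valid. An $F'$-evaluation leaves $H$ valid, and an $F''$-evaluation leaves $r$ valid.
- **(R4)** If $t$ has scale $s$ and $t(\xi)\not\to1$, then $\xi$ is $s$-far. If moreover $\xi$ is a new $w$-near $F''$-point and $t$ vanishes at the earlier $F''$-points, then $t-t(\xi)H/H(\xi)$ works as the new $H$, with cost $\max(s,w)$.

Let $\Delta$ be the set of unmarked states with $r=0.38$ and
$$\begin{gathered}0.76\le p\le1,\quad 0\le u\le0.66,\quad 0\le w\le0.38,\quad p+u\le1.5,\quad 4p+3u\le4+3\kappa,\\ p+w\le\kappa\mu^2,\qquad 2p+w\le2.181,\qquad 2p+u+w\le\mu^2 .\end{gathered} \tag{2.5}$$
Let $\mathcal L$ consist of $\Delta$ and the eight states in Table 1.

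**Table 1**

| | $p$ | $u$ | $w$ | $r$ | mark |
|---|---|---|---|---|---|
| $P_1$ | 0.816 | 0.74 | 0.233 | 0.35 | none |
| $P_2$ | 0.6972 | 0.8473 | 0.364 | 0.364 | none |
| $Q_1$ | 0.836 | 0.73 | 0.233 | 0.57 | 1 |
| $Q_2$ | 0.782 | 0.778 | 0.233 | 0.592 | 1 |
| $Q_3$ | 0.6972 | 0.841 | 0.378 | 0.615 | 1 |
| $S_1$ | 0.809 | 0.519 | 0.592 | 0.233 | 2 |
| $S_2$ | 0.6972 | 0.728 | 0.615 | 0.364 | 2 |
| $S_3$ | 0.572 | 0.85 | 0.572 | 0.38 | 2 |

Throughout $\mathcal L$ we have $r,w\le p$ and $u\le3r$. With mark 1 we have $w\le0.378\le r$ and $u\le2r$. With mark 2 we have $r\le w$. We write
$$\sigma=p+u,\qquad \rho=\max(r,w),\qquad r'=\max(r,2w),\qquad e=\max(p,2\rho).$$

## 3 Recurrence relations for the methods

### 3.1 The method (1.4)

Assume (C1)–(C5) with $\eta$ small. By the Kantorovich theorem [7], if $M\beta\eta\le\frac12$ and $2\eta<1$, there is a zero $x^*$ with $\|x^*-x_0\|\le2\eta$. By the Banach lemma, $\|F'(v)^{-1}\|\le2\beta$ for $v\in\Omega$ with $\|v-x_0\|\le1/(2M\beta)$. The constants in this subsection depend only on $\beta,M,N,L,q$.

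**Lemma 2** *Suppose that $\|x_n-x^*\|\le E$, $\|A_n-F'(x^*)^{-1}\|\le D$ and $E^q\le D^2$, with $D$ sufficiently small. Then the step* (1.4) *is well defined, and*
$$\|x_{n+1}-x^*\|\le CE^9D^5,\qquad \|A_{n+1}-F'(x^*)^{-1}\|\le CE^4D^3. \tag{3.1}$$

*Proof* The estimates below keep every node within $O(E)$ of $x^*$, so all values and inverses exist. Put $d=x^*-x_n$, $\varepsilon=x^*-y_n$ and $\nu=2\theta-4$. Since $E\le D^2$, we have $\varepsilon=O(ED)$. Also $\hat y_n-x^*=O(E^2)$, and hence
$$a_n-x_n=\theta(d-\varepsilon),\qquad b_n-x_n=d+\nu\varepsilon+O(E^2).$$
The bracket in (2.1) becomes
$$(-2+6\theta-3\theta^2)d^2+\big(6\theta^2-6\theta-3\nu(1-2\theta)\big)d\varepsilon-(3\theta^2+6\nu\theta)\varepsilon^2+O(E^3).$$
The first two coefficients vanish because $3\theta^2-6\theta+2=0$. Therefore $Q_{x_n,a_n,b_n}(x^*)=O(Z)$, where $Z=E^3D^2$.

The map $I-U_nQ_{x_n,a_n,b_n}$ has derivative $-U_nB_n(v-a_n)$, which is $O(E)$ within $O(E)$ of $x^*$. Three applications give $z_n-x^*=O(E^4+Z)=O(Z)$.

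Next, $[I-U_nB_n(z_n-a_n)]U_n=F'(x^*)^{-1}+O(E^2)$, so
$$m_n-\tfrac12(z_n+x^*)=O(ZE^2).$$
Since $b_n-x^*=O(ED)$, estimate (2.2) gives
$$Q_{z_n,m_n,b_n}(x^*)=O(Z^3+Z^2E^3D)=O(E^9D^5).$$
The map $I-V_nQ_{z_n,m_n,b_n}$ has derivative $O(Z)$ within $O(Z)$ of $x^*$. Two applications give the first inequality.

Finally, $F'(x^*)=F'(m_n)+B_n(x_{n+1}-m_n)+O(ZED)$. Inverting adds an error $O(Z^2)$ and gives the second inequality. □

### 3.2 An arbitrary method: blocks of length one and two

We return to the construction of Section 2.2. Cut the sequence of evaluations just before each $F$-evaluation. The *type* of a block is its string of orders, such as $0$, $01$ or $012$.

Suppose that a block starts after $i$ evaluations, in the state $\mu^i(p,u,w,r)$ with $(p,u,w,r)\in\mathcal L$. Suppose also that $s_k\le\mu^{k-1}$ for $k\le i$. From now on all exponents are divided by $\mu^i$.

The first evaluation of the block gets scale $p$. Each later one gets as its scale the first entry of the state established for the preceding part of the block.

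Define $m$, $P$ and $h$ as follows.

| mark | $m$ | $P$ | $h$ |
|---|---|---|---|
| none | $\max(p+w,3\rho)$ | $\sigma+m$ | $\max(2p+w,\ p+3\rho)$ |
| 1 | $p+w$ | $\sigma+m$ | $\max(2p+w,\ p+r+r')$ |
| 2 | $\max(p+w,3r)$ | $\max(3p,\ p+3r,\ 4w)$ | $\max(2p+w,\ p+3r)$ |

**Lemma 3** *Type $0$ leads to the state $(\sigma,u,w,r)$. Type $01$ leads to one of*
$$\text{(a) }(P,m,w,p),\qquad \text{(b) }(h,\sigma+w,w,\sigma)_1,\qquad \text{(c) }(p+3r,r+r',w,r), \tag{3.2}$$
*where* (c) *is needed only for mark 1. If the new $F'$-point is $\rho$-near, and the variable of the $F$-evaluation has a finite limit other than $\frac12$ there, then the first entry may be taken to be $h$.*

*Type $02$ leads to $(p+3r,3r,\sigma,r)_2$. For mark 1 it also leads to one of*
$$\begin{aligned}
&\text{(a) }(p+r+r',\ r+r',\ \sigma,\ r)_2, &&\text{(b) }(\max(2p+r',4r),\ r+r',\ p,\ r),\\
&\text{(c) }(2p+r',\ 3r,\ r,\ r), &&\text{(d) }(\max(3p,2p+2w,4r),\ p+r',\ r,\ r).
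\end{aligned} \tag{3.3}$$
*For mark 1 we always use* (3.3).

*Proof* Type $0$ and the first claim for type $02$ follow from (R1)–(R3).

Let $y$ be the variable of the $F$-evaluation. For a marked state, let $x$ be the variable of the evaluation before it, and let $\zeta$ be the value of $x$ at the new $F$-point. Let $\xi$ be the new derivative point, and put $\delta=y(\xi)$ and $b=x(\xi)$. By (2.4), both variables vanish at all points that precede the block.

*Type $01$, no mark or mark 1.* Call $\xi$ *close* if it is $\rho$-near (no mark), or if it is $w$-near and $b\to1$ (mark 1). A $\rho$-near point is close in both cases.

Suppose that $\xi$ is not close. Without a mark, $G=\chi_\rho$ and (R1) give (a). With mark 1, the point $\xi$ is $r$-far. Take $G=x\chi_w$ if $\xi$ is $w$-far, and $G=x^2-bx\chi_w$ otherwise. Together with (R2), this gives (c).

Suppose that $\xi$ is close and $\delta\not\to1$. Then $G=yH-\delta H(\xi)\chi_\rho$ works without a mark, and $G=(by-\delta x)H$ works with mark 1. By (R1) and (R4) we obtain (a).

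Suppose that $\xi$ is close and $\delta$ has a finite limit other than $\frac12$. Put $\ell(v)=DH(\xi)(v-\xi)$ and
$$\varphi=y^2H-\delta y\big(2H(\xi)J+\tilde J\ell\big).$$
Without a mark, take $J=\tilde J=\chi_\rho$. With mark 1, take $J=(2bx\chi_w-x^2)/b^2$ and $\tilde J=x\chi_w/b$.

In both cases $J(\xi)=\tilde J(\xi)=1$ and $DJ(\xi)=0$, so $D\varphi(\xi)=0$. The earlier evaluations also give zero. Since $\ell(\alpha)\to0$, we have $\varphi(\alpha)=1-2\delta+o(1)$, so $\varphi$ works. The factor $\ell$ is bounded on the support of the cutoff and has derivative $O(\eta^{-w})$. It therefore adds no cost, and $\varphi$ has cost $h$. When $\delta\to1$, rule (R1) completes (b).

*Type $01$, mark 2.* If $\xi$ is $r$-far, then (R2) gives (a). Let $\xi$ be $r$-near. For $b\ne0$, the function
$$\Phi=xy^2-\frac{\delta}{2b}x^2y-\frac{3b\delta}2\,y\chi_r$$
gives zero in all evaluations, and its terms cost at most $h$.

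If $\xi$ is $\rho$-near, then $b\to1$ and $\Phi(\alpha)=1-2\delta+o(1)$ for bounded $\delta$. This proves the claim about $h$. If $b\delta\to1$, then $\delta/b>0$ and $\Phi(\alpha)=-\frac12-\frac\delta{2b}+o(1)$. So $\Phi$ works and we obtain (b).

If $b\delta\not\to1$, then $G=xy-b\delta\chi_r$ works and $\xi$ is $p$-far. To obtain (a), it remains to find a $\varphi$ of cost $P$. The function $y^3-3\delta^2y\chi_r$ works unless $\delta\to\pm1/\sqrt3$. In that case, if the new $F$-point is $w$-far, take $\chi_w$. Otherwise $\zeta\to1$, and
$$x^2y-(2b\delta x+b^2y)\chi_r+2b\delta\zeta\chi_w$$
gives zero in all evaluations. It has value $1-b^2-2b\delta(1-\zeta)$, so it works unless $b\to\pm1$. In this last case $\Phi(\alpha)=1\mp2\delta+o(1)$, and $\Phi$ works.

*Type $02$, mark 1.* If $\xi$ is $w$-far, then $\varphi=xy\chi_w$ and $G=x\chi_w$ give (a). Let $\xi$ be $w$-near, and put $\chi_*=\chi_{0.378}$. We use the following functions.

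| function | value at $\alpha$ | cost |
|---|---|---|
| $\Phi_1=y^3-3\delta y^2\chi_w$ | $1-3\delta$ | $\max(3p,2p+2w)$ |
| $\Phi_2=xy^2-(2\delta xy+by^2)\chi_w$ | $1-2\delta-b$ | $2p+r'$ |
| $\Phi_3=x^2y-(2bxy+\delta x^2)\chi_w+\delta\zeta^2\chi_*$ | $1-2b-\delta+\delta\zeta^2$ | $p+r+r'$ |
| $\Phi_4=x^3-3bx^2\chi_w+(3b\zeta^2-\zeta^3)\chi_*$ | $1-3b+3b\zeta^2-\zeta^3$ | $p+r+r'$ |
| $G_1=x^2-2bx\chi_w$ | $1-2b$ | $r+r'$ |
| $G_2=xy-(\delta x+by)\chi_w$ | $1-b-\delta$ | $p+r'$ |

The earlier $F$-points have scale at most $\mu^{-2}<0.378$, so they are $0.378$-far. If the new $F$-point is also $0.378$-far, we may use $\varphi=\chi_*$ in every case, because its cost $1.512$ is below $p+r+r'$. Otherwise each $\Phi_k$ gives zero in all evaluations.

Both $G_1$ and $G_2$ satisfy the vanishing conditions for $G$. By (R4), the new $w$ is at most $r$ if $b\not\to1$, and at most $p$ if $\delta\not\to1$. There are three cases.

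1. Let $b\to1$ and $\delta\to1$. Then $\Phi_3$ works unless $\zeta\to\pm\sqrt2$, and in that case $\Phi_4(\alpha)\to4\mp2\sqrt2\neq0$. With $G_1$ we obtain (a).
2. Let case 1 fail, and let $\Phi_2$ work. If $b\to1$, then $G_1$ gives (b). If $b\not\to1$, then (R2) gives (c).
3. Let $\Phi_2$ not work, so that $1-2\delta-b=o(1+|b|+|\delta|)$. If $\delta\to0$ or $\delta\to\frac13$, then $b\to1$ or $b\to\frac13$, respectively. We then use $\Phi_3$ when $\zeta\to1$, and $\chi_r$ when $\zeta\not\to1$. For every other limit of $\delta$, the function $\Phi_1$ works. If $\delta\to0$, then $G_1$ gives (b). Otherwise $b\not\to1$ and $G_2$ works, which gives (d). □

The following numerical facts are verified in Section 5.

**Lemma 4** *For every state in $\mathcal L$,*
$$\sigma\le1.566,\quad p+e\le2,\quad \sigma+e\le2.82,\quad h\le2.21,\quad h+\sigma\le3.646 .$$
*After types $01$ and $02$, the first entry is at most $\mu^2$, the third is at most $1.566$, and their sum is at most $3.618$. After type $02$, the first entry is at most $2.14$ in $\Delta$ and at most $2.508$ outside $\Delta$.*

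*In $\Delta$ we have $e=p$, $h\le2.181$, and $ap+bu\le a+b\kappa$ whenever $3a\ge4b\ge0$. Outside $\Delta$ we have $p\le0.836$, and either $\sigma\le1.5$ or $h+p\le2.82$.*

### 3.3 An arbitrary method: longer blocks

**Lemma 5** *A block of length three leads to one of the following states. The state $T_3$ occurs only when $(p,u,w,r)\in\Delta$.*
$$\begin{aligned}
T_1&=(4,\ 2,\ 1,\ 1), & T_7&=(3,\ 2,\ \mu^2,\ 1)_2,\\
T_2&=(3+2\kappa,\ 2+\kappa,\ 1,\ 1.5), & T_8&=(3.478,\ 2,\ 2.21,\ 1)_2,\\
T_3&=(3p+2u,\ 2p,\ p+u,\ p), & T_9&=(3,\ 3.132,\ 2.21,\ 1.566)_2,\\
T_4&=(3.344,\ 2.82,\ 1.566,\ 1.566), & T_{10}&=(3,\ 3.618,\ 1.566,\ \mu^2)_1,\\
T_5&=(3,\ 3.646,\ 1.566,\ 1.566), & T_{11}&=(3.478,\ 3.14,\ 1,\ 2.21)_1,\\
T_6&=(3.478,\ 3.181,\ 1,\ 1.5), & T_{12}&=(3.344,\ 3.344,\ 0.836,\ 2.508)_1.
\end{aligned}$$

*Proof* Let $x$ and $y$ now be the variables of the first two evaluations of the block. Their scales are $p$ and $\sigma$. Let $s$ be the third scale. "Near" and "far" refer to $\rho$, so all derivative points that precede the block are far.

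When we write a cubic in $x,y$ for $\varphi$, or a quadratic for $G$, its terms of lower degree are understood to be multiplied by $\chi_\rho$. Our cubics have no constant term. The conditions at the $F$-points and at all earlier points then hold automatically.

A cubic of degree $0$, $1$ or $2$ in $y$ costs $2p+e\le3$, $p+\sigma+e$ or $2\sigma+e$, respectively. A quadratic of degree $0$, $1$ or $2$ in $y$ costs $p+e$, $\sigma+e$ or $\max(2\sigma,\sigma+e)$. By (R2), the first entry of the resulting state can always be replaced by $4p$.

It suffices to reach a listed state or one of
$$\begin{aligned}
\mathrm{I}&=(4p,\ p+e,\ e,\ p), & \mathrm{II}&=(2\sigma+e,\ \sigma+e,\ p,\ \sigma),\\
\mathrm{III}&=(2\sigma+e,\ p+e,\ \sigma,\ p), & \mathrm{IV}&=(p+\sigma+e,\ \max(3p,h+p),\ p,\ \sigma).
\end{aligned}$$
Indeed, by Lemma 4, in $\Delta$ these are dominated by $T_1,T_2,T_3,T_6$. Outside $\Delta$, with first entry $4p$, they are dominated by $T_4$ or $T_6$. In both cases $\min(4p,p+\sigma+e)\le3.478$.

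*Case A: no new $F'$-point is near.* Apply (R2) with $\rho$ in place of $r$. This gives $T_7$ if the last evaluation is of $F''$, and $T_5$ otherwise.

*Case B: one new $F'$-point is near, and the other new derivative point is far.* Let $a$ be the value of $x$ at the near point. If $a\not\to1$, then $G=(x-a)\chi_\rho$ and $H=\chi_\rho$ give I.

If $a\to1$, take $\varphi=x(x-2a)\chi_\rho$, whose cost is at most $2p+e$. If the near point comes last, (R1) gives $T_{10}$. Otherwise $G=y\chi_\rho$ and $H=\chi_\rho$ give $T_5$.

*Case C: there are two near $F'$-points.* Let their coordinates be $(a,0)$ and $(b,\delta)$, in this order. If $a\not\to1$ and $b\not\to1$, then $G=(x-a)(x-b)$ gives I.

If one of $a,b$ tends to $1$, then $\varphi=\int_0^x(t-a)(t-b)\,dt$ works unless the other tends to $\frac13$. When it works, (R1) gives $T_{10}$.

In the exceptional case we may take $s=h$, by Lemma 3. Put $\lambda=\delta/(b-a)$ and $l=y-\lambda(x-a)$, so that $l$ vanishes at both points. The cubic
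$$\varphi=l\,(x-a)(x-b)-\lambda a^2b$$
has value $-\lambda a^2b+o(1+|\lambda|)$. It works unless $\lambda\to0$, and then (R1) gives $T_{11}$. If $\lambda\to0$, then $\delta\to0$, and $\varphi=xl^2$ and $G=xl$ give II.

*Case D: there is a near $F'$-point $(a,\gamma)$ and a near $F''$-point $(b,\delta)$.* The earlier of the two has $y=0$, so $\gamma\delta=0$. Put $\nu=a\delta+(b-a)\gamma$. The following cubics have zero gradient at $(a,\gamma)$ and zero Hessian at $(b,\delta)$.

| cubic | value at $(1,1)$ |
|---|---|
| $\Psi_1=x^3-3bx^2+3a(2b-a)x$ | $1-3b+3a(2b-a)$ |
| $\Psi_2=x^2y-\delta x^2-2bxy+2\nu x+a(2b-a)y$ | $(1-a)(1+a-2b)-\delta+2\nu$ |
| $\Psi_3=xy^2-2\delta xy-by^2-\gamma^2x+2\nu y$ | $1-b-2\delta-\gamma^2+2\nu$ |

The quadratic $G_0=(x-a)(x+a-2b)$ works unless $a\to1$ or $2b-a\to1$. By (R4), the new $w$ is at most $p$ if $b\not\to1$, and at most $\sigma$ if $\delta\not\to1$.

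*D1. None of $a$, $b$, $2b-a$ tends to $1$.* Then $G_0$ gives I.

*D2. $b\to1$ and $a\not\to1$.* Here $G_0$ works and the $F'$-point is $p$-far. The cubic $\Psi_1$ works unless $a\to1\pm1/\sqrt3$.

In that exceptional case, $\Psi_2$ works unless one of the following holds:

- $\gamma=0$ and $\delta-1/(6a-3)\to0$. The limit of $\delta$ is then neither $0$ nor $1$, and $\Psi_3$ has value $2(a-1)\delta+o(1)$.
- $\delta=0$ and $\gamma-(1-a)/2\to0$. Then $\Psi_3$ has value $\frac14+o(1)$.

In both situations $\Psi_3$ works. Hence we obtain III whenever $\delta\not\to1$.

If $\delta\to1$, the $F''$-point comes last. Either $\Psi_1$ works and gives $T_7$, or $\Psi_2$ works, we may take $s=h$, and we obtain $T_8$.

*D3. $b\not\to1$, and $a\to1$ or $2b-a\to1$.* The new $w$ is at most $p$. The value of $\Psi_1$ is $3b-2+o(1+|b|)$ if $a\to1$. It is $(3a-1)/2+o(1+|a|)$ if $2b-a\to1$. So $\Psi_1$ works unless $b\to\frac23$ and $a$ tends to $1$ or $\frac13$. In that case $\Psi_2$ works unless $\gamma,\delta\to0$.

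If both fail, then $\Psi_3$ and
$$G=(x-b)(y-\delta)-(a-b)(\gamma-\delta)$$
have value $\frac13+o(1)$. The $F'$-point is $\sigma$-far, and we obtain II.

Otherwise the first entry is at most $p+\sigma+e$, and there are three possibilities:

- If $a\not\to1$, the $F'$-point is $p$-far, and (R2) gives IV.
- If $a\to1$ and the $F'$-point comes first, we take $s=h$, and (R1) gives IV.
- If $a\to1$ and the $F'$-point comes last, (R1) gives second entry $s+p$ and fourth entry $s$. By Lemma 4, we obtain $T_{11}$ in $\Delta$ and $T_{12}$ outside $\Delta$.

*D4. $a\to1$ and $b\to1$.* Then $\Psi_1$ works. If the $F'$-point comes last, (R1) gives $T_{10}$.

Otherwise we take $s=h$, and the $F'$-point is $\sigma$-far. If $\delta\not\to1$, the new $w$ is at most $\sigma$, and (R1) gives $T_5$. If $\delta\to1$, then $G=y(y-2\delta)$ gives $T_9$. □

**Lemma 6** *A block of length four leads to $(4,\ 5.69,\ \mu^2,\ 4)_1$ or to $(4,\ 5.852,\ 4,\ \mu^2)_2$. A longer block leads to $(4,8,4,4)$.*

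*Proof* By (R2), the first entry can always be taken to be $4$. Replace $T_3$ by the dominating state $(3.955,2,1.5,1)$. Let $(\bar p,\bar u,\bar w,\bar r)$ be the state after three evaluations, so that the fourth scale is $\bar p\in[3,4]$.

If the fourth evaluation is of $F'$, use (R1) together with $\bar p+\bar w\le5.69$ and $\bar w\le\mu^2$.

Let the fourth evaluation be of $F''$. For $T_1,\dots,T_9$, rule (R2) gives second entry $3\bar r\le4.698$. For $T_{10},T_{11},T_{12}$, let $x$ be the variable of the third evaluation, and let $b$ be its value at the new point. There are three possibilities:

- If the point is $\bar w$-far, take $G=x\chi_{\bar w}$.
- If it is $\bar w$-near and $b\not\to\frac12$, take $G=x^2-2bx\chi_{\bar w}$.
- If it is $\bar w$-near and $b\to\frac12$, then (R4) and (R1) give a $G$ of cost $\bar p+\bar r$.

The cost is at most $\bar r+\max(\bar r,2\bar w,\bar p)\le5.852$ in each case.

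All later evaluations of the block have scale $4$, and (R1) gives $(4,8,4,4)$. □

## 4 Semilocal convergence

### 4.1 Convergence theorem

**Theorem 1** *Let $X$ and $Y$ be Banach spaces, and let $2\kappa\le q\le1$. There are $\eta_0,K>0$, depending only on $\beta,M,N,L,q$ and satisfying $K\eta_0<1$, with the following property. If* (C1)–(C5) *hold with $\eta\le\eta_0$, then the method* (1.4) *is well defined and converges to a solution $x^*$ of* (1.1). *This solution is unique in $\Omega\cap B(x_0,1/(M\beta))$, and*
$$\|x_n-x^*\|\le(K\eta)^{\Lambda^n},\qquad n\ge0. \tag{4.1}$$

*Proof* Take $C\ge1$ from Lemma 2, and choose $k\in(0,1)$ with $Ck^4\le1$. Put
$$K=2/k,\qquad \tau_n=(K\eta)^{\Lambda^n},\qquad E_n=k\tau_n,\qquad D_n=\tau_n^\kappa .$$
For small $\eta$ we have $E_n^q\le D_n^2$, because $q\ge2\kappa$. Moreover $\|x_0-x^*\|\le E_0$, and $\|\Gamma_0-F'(x^*)^{-1}\|=O(\eta)$ is at most $D_0$. By (1.3),
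$$CE_n^9D_n^5\le E_{n+1},\qquad CE_n^4D_n^3\le D_{n+1}.$$
Lemma 2 and induction give (4.1).

If two zeros lie in $\Omega\cap B(x_0,1/(M\beta))$, the mean of $F'$ over the segment joining them is invertible by the Banach lemma. Hence they coincide. □

### 4.2 Optimality of the $R$-order

The next lemma is a finite comparison of numbers, carried out in Section 5.

**Lemma 7** *Each state obtained in Lemmas 3, 5 and 6 from a block of length $k$ is dominated by $\mu^k$ times a member of $\mathcal L$.*

**Theorem 2** *Let $X=Y=\ell^2$, $x_0=0$, $\beta>1$, $M,N,L>0$ and $0\le q\le1$. Consider any deterministic method with $n$ evaluations of $F$, $F'$ or $F''$. There are a constant $c>0$, a sequence $\eta\to0$ and operators satisfying* (C1)–(C5), *each with a unique zero $x^*\in\Omega$, for which the output $\hat x$ satisfies*
$$\|\hat x-x^*\|\ge c\,\eta^{\mu^{n+1}}. \tag{4.2}$$
*If the first evaluation is a value of $F$, then $\mu^{n+1}$ can be replaced by $\mu^n$.*

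*Proof* Adding an initial evaluation of $F$ reduces the first claim to the second. Run the construction (2.3). The functions $\varphi=G=H=1$ give the initial state $(1,0,0,0)$, which is dominated by a member of $\Delta$.

By Lemma 7 and induction, a block that starts after $i$ evaluations starts in a state belonging to $\mu^i\mathcal L$. After division by $\mu^i$, its successive scales are nondecreasing and bounded by $1,\ 1.566,\ \mu^2,\ 4,\ 4,\dots$. The first scale of the next block is at least the last of them. Thus the scales are nondecreasing and $s_i\le\mu^{i-1}$ for all $i$, as the construction requires.

Put $F=F_{n+1}$ and $x^*=\alpha_{n+1}$. Each perturbation gives zero in all earlier evaluations. So the method applied to $F$ chooses $\xi_1,\dots,\xi_n$ and returns $\hat x=\xi_{n+1}$. By (2.4),
$$\|\hat x-x^*\|\ge c_{n+1}\eta^{s_{n+1}}\ge c_{n+1}\eta^{\mu^n}.$$

By choosing the $c_i$ small, we make the derivatives of $F-I$ of orders one to four uniformly as small as we wish. This gives (C1), (C3)–(C5) and the uniqueness of the zero. Finally, $\|x^*\|\le\eta\sum_ic_i$, which gives (C2). □

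Let $\tau(n)$ be the supremum of the exponents $\tau$ for which some deterministic method with $n$ evaluations of $F$, $F'$ or $F''$ has error $O(\eta^\tau)$, uniformly over the operators on $\ell^2$ that satisfy (C1)–(C5).

**Corollary 1** *Let $\beta>1$, $M,N,L>0$ and $2\kappa\le q\le1$. Then*
$$\mu^{n-5}\le\tau(n)\le\mu^{n+1},\qquad\text{and so}\qquad \lim_{n\to\infty}\tau(n)^{1/n}=(6+\sqrt{29})^{1/5}.$$
*Consider a deterministic iteration, with or without memory, that uses $k$ such evaluations per step after a fixed number of initial ones. If it satisfies $\|x_n-x^*\|\le C_n\eta^{c\tau^n}$ uniformly on this class for small $\eta$, with $c>0$, then $\tau\le\mu^k$.*

*Proof* With $n$ evaluations, the method (1.4) completes $\lfloor(n-1)/5\rfloor$ steps. Theorem 1 therefore gives the lower bound, and Theorem 2 gives the upper bound. For an iteration with $k_0$ initial evaluations, Theorem 2 gives $c\tau^n\le\mu^{kn+k_0+1}$ for every $n$. Take $n$-th roots and let $n\to\infty$. □

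*Remark 1* We have $\mu^3<5$ and $\mu^4<7$. For $q=1$, the orders four of [12] and six of [13] are therefore the largest integer orders possible with three and four evaluations per step, in the uniform sense of Corollary 1.

*Remark 2* Theorem 2 concerns the worst case over (C1)–(C5) in infinite dimension, with unit cost for each evaluation. It does not cover a fixed finite dimension, evaluations of $F'''$ or of divided-difference operators, or classes with uniform bounds on derivatives of order five and higher. For $q<2\kappa$ it gives $\mu$ only as an upper bound on the index.

## 5 Numerical results

We now verify Lemmas 4 and 7. The constants are
$$\kappa\approx0.477033,\quad \mu\approx1.626552,\quad \mu^2\approx2.645670,\quad \mu^3\approx4.303319,\quad \mu^4\approx6.999570 .$$
When testing domination by a member of $\Delta$, we may ignore the condition $p\ge0.76$. Raising $p$ to $0.76$ violates none of the other inequalities in (2.5).

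**Short blocks starting in $\Delta$.** Here $\rho=0.38$ and $e=p$. The inequalities $p\le1$ and $4p+3u\le4+3\kappa$ imply $ap+bu\le a+b\kappa$ for $3a\ge4b\ge0$. From (2.5) we also obtain
$$m\le\kappa\mu^2,\qquad P\le\mu^2,\qquad h\le2.181,\qquad h+\sigma\le\max(1+\mu^2,\ 3.14+\kappa).$$
Type $02$ has first entry $p+1.14\le2.14$. The sum of its first and third entries is at most $3.14+\kappa<3.618$. This proves Lemma 4 in $\Delta$.

After division by $\mu^k$, the resulting states are bounded as follows.

| type | bound | dominated by |
|---|---|---|
| $0$ | $(0.923,\ 0.406,\ 0.234,\ 0.234)$ | $\Delta$ |
| $01$(a) | $(1,\ \kappa,\ 0.144,\ 0.378)$ | $\Delta$ |
| $01$(b) | $(0.825,\ 0.711,\ 0.144,\ 0.567)_1$ | $Q_1$ |
| $02$ | $(0.809,\ 0.431,\ 0.567,\ 0.144)_2$ | $S_1$ |

**Short blocks starting in Table 1.** Substitute each row into Lemma 3 and divide by $\mu^k$. Types $0$, $01$(a) and $01$(c) are always dominated by members of $\Delta$. Table 2 gives the dominating states for the other types. For mark 1, the four entries in the last column refer to (3.3)(a)–(d).

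**Table 2**

| | $\sigma$ | $h$ | $e$ | $01$(b) | $02$ |
|---|---|---|---|---|---|
| $P_1$ | 1.556 | 1.866 | 0.816 | $Q_2$ | $S_1$ |
| $P_2$ | 1.5445 | 1.7892 | 0.728 | $Q_2$ | $S_1$ |
| $Q_1$ | 1.566 | 1.976 | 1.14 | $Q_2$ | $S_1,\Delta,\Delta,\Delta$ |
| $Q_2$ | 1.56 | 1.966 | 1.184 | $Q_2$ | $S_1,\Delta,P_1,\Delta$ |
| $Q_3$ | 1.5382 | 2.0682 | 1.23 | $Q_2$ | $S_1,\Delta,P_1,\Delta$ |
| $S_1$ | 1.328 | 2.21 | 1.184 | $Q_1$ | $S_1$ |
| $S_2$ | 1.4252 | 2.0094 | 1.23 | $Q_2$ | $S_1$ |
| $S_3$ | 1.422 | 1.716 | 1.144 | $Q_2$ | $S_1$ |

The closest instances of the last inequality in (2.5), before division by $\mu^k$, are these:

- for type $0$ from $P_2$ and $Q_3$, the left side is $4.3003$ and $4.2954$, both below $\mu^3$;
- for $02$(d) from $Q_1$, it is $6.992<\mu^4$;
- for $02$(b) and $02$(d) from $Q_3$, it is $6.9882<\mu^4$.

The remaining claims of Lemma 4 follow from Tables 1 and 2 and the formulas of Lemma 3. After type $02$, the largest first entry is $2.508$, from $Q_1$. The largest sum of first and third entries is $3.6064$, from $Q_3$.

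**Blocks of length three.** After division by $\mu^3$, the states of Lemma 5 are dominated as follows.

| state | $T_1$–$T_4$ | $T_5$ | $T_6$ | $T_7,T_9$ | $T_8$ | $T_{10}$ | $T_{11}$ | $T_{12}$ |
|---|---|---|---|---|---|---|---|---|
| dominated by | $\Delta$ | $P_2$ | $P_1$ | $S_2$ | $S_1$ | $Q_3$ | $Q_1$ | $Q_2$ |

Two of these cases need exact arithmetic. For $T_2$, the last inequality of (2.5) is the equality
$$2(3+2\kappa)+(2+\kappa)+1=9+5\kappa=\mu^5 .$$
For $T_3$, the last three inequalities of (2.5) become
$$4p+3u\le\kappa\mu^5,\qquad 7p+5u\le2.181\,\mu^3,\qquad 9p+5u\le\mu^5 .$$
They follow from Lemma 4 and (1.3), together with $7+5\kappa<9.3852<2.181\,\mu^3$. All other comparisons are direct substitutions.

**Longer blocks.** The two states of Lemma 6 for length four, divided by $\mu^4$, are dominated by $Q_3$ and $S_3$, respectively. For $k\ge5$, the state $\mu^{-k}(4,8,4,4)$ is dominated by $P_2$. This completes the proofs of Lemmas 4 and 7. □

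## References

1. Brent, R.P.: A class of optimal-order zero-finding methods using derivative evaluations. In: Traub, J.F. (ed.) Analytic Computational Complexity, pp. 59–73. Academic Press, New York (1976)
2. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
3. Castro Marín, R.A.: Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801 (2026)
4. Colbrook, M.J.: Adversarial Wronskians: a proof of the Kung–Traub conjecture. arXiv:2610.40660 (2026)
5. Jang, U., Ryu, E.K.: Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947 (2026)
6. Jarratt, P.: Some fourth order multipoint iterative methods for solving equations. Math. Comp. **20**, 434–437 (1966)
7. Kantorovich, L.V., Akilov, G.P.: Functional Analysis, 2nd edn. Pergamon Press, Oxford (1982)
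8. King, R.F.: Tangent methods for nonlinear equations. Numer. Math. **18**, 298–304 (1972)
9. Kung, H.T., Traub, J.F.: Optimal order of one-point and multipoint iteration. J. ACM **21**, 643–651 (1974)
10. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
11. Traub, J.F.: Iterative Methods for the Solution of Equations. Prentice-Hall, Englewood Cliffs (1964)
12. Wang, X., Kou, J., Gu, C.: Semilocal convergence of a class of modified super-Halley methods in Banach spaces. J. Optim. Theory Appl. **153**, 779–793 (2012)
13. Wang, X., Shi, D., Kou, J.: Convergence analysis for a family of improved super-Halley methods under general convergence condition. Numer. Algor. **65**, 339–354 (2014)
14. Werner, W.: Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung. Numer. Math. **32**, 333–342 (1979)
15. Woźniakowski, H.: Generalized information and maximal order of iteration for operator equations. SIAM J. Numer. Anal. **12**, 121–135 (1975)
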